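# SHARP LOCALITY LAWS FOR DIRICHLET ENERGIES ON ALL WEIGHTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the message-passing depth needed to minimize a Dirichlet energy be determined with no assumption on the graph or its weights? For two opposite endpoint sources on the $n$-vertex unit path, the exact depth was recently shown to be $\lfloor n/2\rfloor-1$. We prove that this depth suffices for every balanced source on every connected weighted graph with $n$ vertices, and that it is the first case of a general law. If $r$ real numbers may also be broadcast, then $K$ rounds contract the energy gap by a weight-independent factor, on all such graphs and for all sources, if and only if $(K+2)(r+2)>n$. For independently signed dipoles on all edges and no broadcast, the exact depth that reduces the expected gap to a fraction $\varepsilon$ on all graphs is $\lceil 1/\varepsilon\rceil-2$, regardless of size, degree and conditioning. Both laws come from one linear filter, which follows a random walk until it has seen $K+2$ distinct vertices. The matching lower bounds allow nonlinear and randomized local computation. Polynomial filters in the Laplacian or the normalized Laplacian attain neither law. A sharp local form of Foster's theorem follows.

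## 1 INTRODUCTION

Minimizing a sourced Dirichlet energy means solving a Laplacian system, the operation behind electrical flows, harmonic interpolation and label propagation. A message-passing network of depth $K$ must produce each coordinate of the solution from the sources within $K$ hops. The usual guarantees for this task come from polynomial approximation. They depend on a condition number, which the edge weights can make arbitrarily large.

Anonymous (2026) separated the cost of locality from that of conditioning. Their main result (Theorem 3.5 there) concerns a unit path of diameter $D=n-1$ carrying an endpoint dipole of unknown sign, for which the exact depth is $\lfloor (D-1)/2\rfloor=\lfloor n/2\rfloor-1$. On a general graph they express the minimax gap for a pair of sources $\pm b$ as a least-squares value $V_K(b)$, attained by storing the answer in the vertex labels. Their depth formulas cover paths, product strips and spiders. General trees, irregular weights and nonsymmetric sources are left open.

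We ask what depth is needed over *all* weighted graphs when the whole source is unknown.

**Contributions and scope.** We obtain three results.

*(i) Arbitrary sources (Theorem 3.6).* With $r$ broadcast scalars, the least depth that contracts the gap by a weight-independent factor on all $n$-vertex graphs is
$$\lfloor n/(r+2)\rfloor-1 .$$
This depth gives an exact minimizer on every graph when $r=0$, and on every tree for every $r$. Thus the path formula extends to all graphs, weights and sources, and is the case $r=0$ of a tradeoff. On any graph, depth $\frac{2n}{r+2}\lceil\log_2(1/\varepsilon)\rceil$ gives relative gap $\varepsilon$.

*(ii) Random sources (Theorem 3.4).* With an independently signed dipole on each edge, the initial expected gap is $(n-1)/2$. After $K$ rounds it can be brought to $\frac12\big(\frac{n}{K+2}-1\big)$ on every graph, and this is optimal whenever $K+2$ divides $n$. The solver needs no precomputed labels and no global parameter.

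*(iii) The two-orientation value (Corollary 3.5).* The weighted sum of $V_K$ over all edge dipoles obeys the same sharp bound. Equivalently, Foster's identity for effective resistances survives localization with a loss of at most $n/(K+2)-1$.

The closest solver guarantee we know is for deflated Chebyshev filtering, analyzed for graph networks by Ravi (2026). It also uses $K$ rounds and $r$ global inner products. On some weighted paths every method of that kind needs $K+r\ge n/2-2$ (Proposition 4.1), whereas (i) halves the gap with $K,r=O(\sqrt n)$. For (ii), known tools give relative gap $O(K^{-2/3})$ on unweighted graphs and $O((\log n)/K)$ on weighted ones, against the sharp $1/(K+2)$ proved here. Appendix A gives these comparisons and the origins of the techniques.

## 2 PROBLEM AND LOCAL MODEL

### 2.1 Energy and sources

Throughout, $G=(V,E,w)$ is a connected simple graph with $n\ge2$ vertices and positive edge weights. Write $d(v)$ for the weighted degree, $\Delta=\operatorname{diag}(d)$, $L$ for the Laplacian and $\|x\|_L^2=x^\top Lx$. Distances count hops. For a balanced source $b\perp\mathbf 1$, the energy $F_b(x)=\frac12x^\top Lx-b^\top x$ is minimized by $\phi=L^\dagger b$ and its translates by constants. The gap is
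$$\operatorname{gap}_b(x)=F_b(x)-\min F_b=\tfrac12\|x-\phi\|_L^2 . \tag{1}$$

Orient the edges arbitrarily, and let $b_e=\mathbf 1_u-\mathbf 1_v$ for $e=(u,v)$. The *random dipole source* is
$$b^\sigma=\sum_{e\in E}\sigma_e\sqrt{w_e}\,b_e,\qquad \sigma\text{ uniform on }\{-1,+1\}^E . \tag{2}$$
Its covariance is $L$. Its potential therefore has the same variance in every direction of unit energy, and $\mathbb E\operatorname{gap}_{b^\sigma}(0)=\frac12\operatorname{tr}(L^\dagger L)=\frac{n-1}2$.

Following Anonymous (2026), put
$$V_K(b)=\min\{\operatorname{gap}_b(z):\ z_v=0\text{ whenever }\operatorname{dist}(v,\operatorname{supp}b)>K\}.$$
Their Theorem 3.3 identifies this with the $K$-local minimax gap over $\{b,-b\}$. Our proofs use only the definition.

### 2.2 Local algorithms

Each vertex has a label. Labels may depend on the entire weighted graph, but not on the source.

**Definition 2.1.** *A $(K,r)$-local algorithm on $G$ has a fixed continuous summary map $s:\mathbf 1^\perp\to\mathbb R^r$. Its output at $v$ is an arbitrary function of $s(b)$ and of the labeled radius-$K$ neighborhood of $v$, including the values of $b$ there. A randomized algorithm may also let the outputs depend on private or shared coins independent of $b$, and is judged by its expected gap. When $r=0$ we say $K$-local.*

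The case $r=0$ is the model of Anonymous (2026). A positive $r$ describes, for example, a global pooling branch of width $r$. Without continuity a single real number could encode all of $b$. The summaries in our upper bounds are linear.

We study two depths.

- $K_\varepsilon(n,r)$ is the least $K$ such that every $n$-vertex graph has a $(K,r)$-local algorithm with $\operatorname{gap}_b(x)\le\varepsilon\operatorname{gap}_b(0)$ for all balanced $b$. Restricting to trees defines $K^{\rm tree}_\varepsilon(n,r)$.
- $K^{\rm avg}_\varepsilon$ is the least $K$ such that every graph, of any size, has a $K$-local algorithm with $\mathbb E\operatorname{gap}_{b^\sigma}(x)\le\varepsilon\,\mathbb E\operatorname{gap}_{b^\sigma}(0)$.

All our upper bounds are deterministic, and all our lower bounds hold for randomized algorithms.

## 3 LOWER BOUNDS AND EXACT COMPLEXITY

### 3.1 Lower bounds from combs

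The two-orientation costs of independent dipoles add, even when their neighborhoods overlap.

**Lemma 3.1 (Additivity).** *Every $K$-local algorithm satisfies*
$$\mathbb E\operatorname{gap}_{b^\sigma}(x)\ \ge\ \sum_{e\in E}w_eV_K(b_e).$$

*Proof.* Fix the coins and let $z_e=\mathbb E_\sigma[\sigma_ex]$. If $v$ is more than $K$ hops from both ends of $e$, then $x_v$ does not depend on $\sigma_e$, so $z_e(v)=0$. Also $\mathbb E_\sigma[\sigma_e\phi]=\sqrt{w_e}L^\dagger b_e$. The signs are orthonormal random variables. Bessel's inequality, applied to each coordinate of $L^{1/2}(x-\phi)$, gives
$$\tfrac12\mathbb E_\sigma\|x-\phi\|_L^2\ \ge\ \sum_e\tfrac12\big\|z_e-\sqrt{w_e}L^\dagger b_e\big\|_L^2\ \ge\ \sum_ew_eV_K(b_e).$$
Now average over the coins. □

Let $n\ge K+2$, $q=\lfloor n/(K+2)\rfloor$ and $M>0$. The *comb* $C(n,K,M)$ has a spine $c_1,\dots,c_q$, which is a path with unit weights. From each $c_i$ hangs a tooth: a path of at least $K+1$ edges of weight $M$, ending at a tip $t_i$. Choose the tooth lengths so that there are $n$ vertices in total. Every tip is more than $K$ hops from the spine. A comb with two teeth is a path.

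**Proposition 3.2 (Comb lower bounds).** *On $C(n,K,M)$, put $\gamma=(1+4n/M)^{-1}$.*

*(a) $\sum_ew_eV_K(b_e)\ge\gamma(q-1)/2$.*

*(b) If $(K+2)(r+2)\le n$, then for every $(K,r)$-local algorithm there is a balanced $b\ne0$ with $\mathbb E\operatorname{gap}_b(x)\ge\gamma\operatorname{gap}_b(0)$.*

*Proof.* (a) Let $e=(c_i,c_{i+1})$, and let $z$ be feasible for $V_K(b_e)$. Then $z$ vanishes at $t_i$ and $t_{i+1}$. The potential $L^\dagger b_e$ drops by $1$ across $e$ and is constant on each side. Hence $y=L^\dagger b_e-z$ satisfies $y(t_i)-y(t_{i+1})=1$. The path between these tips has resistance at most $1+n/M$, so Cauchy–Schwarz gives $\|y\|_L^2\ge(1+n/M)^{-1}\ge\gamma$. Sum over the $q-1$ spine edges.

(b) The balanced sources $b=\sum_i\beta_i\mathbf 1_{t_i}$ form a space of dimension $q-1\ge r+1$. By the Borsuk–Ulam theorem, a continuous map from the sphere $S^r$ to $\mathbb R^r$ takes equal values at some antipodal pair. So this space contains $b\ne0$ with $s(b)=s(-b)$.

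The optimal drop on the $i$-th spine edge is $g_i=\beta_1+\dots+\beta_i$. Set $g_0=g_q=0$. Tooth $i$ carries current $\beta_i=g_i-g_{i-1}$ through resistance at most $n/M$. Therefore
$$2\operatorname{gap}_b(0)\le\|g\|_2^2+\frac nM\|\beta\|_2^2\le\gamma^{-1}\|g\|_2^2 .$$

We finish with the hidden-edge argument of Anonymous (2026). Spine vertices have the same information under $b$ and $-b$. For fixed coins, they produce the same drops $y_i$ on both inputs. The mean of the two gaps is thus at least
$$\tfrac14\sum_{i=1}^{q-1}\big[(y_i-g_i)^2+(y_i+g_i)^2\big]\ge\tfrac12\|g\|_2^2\ge\gamma\operatorname{gap}_b(0).$$
Average over the coins and take the worse of the two signs. □

### 3.2 A matching filter

A polynomial filter limits the number of steps of a walk. This is wasteful when heavy edges hold the walk in a small set. We limit the number of *distinct vertices* and allow any number of steps.

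Let $P=I-\Delta^{-1}L$ be the transition matrix of the random walk on $G$. For a walk $\omega=(v_0,\dots,v_t)$ with $t\ge0$, let $\pi(\omega)=\prod_{i<t}P(v_i,v_{i+1})$, and let $N(\omega)$ be its number of distinct vertices. For an integer $2\le m\le n$, define the *range filter* by
$$A_m(u,v)=\frac1{d(v)}\sum_{\omega:\,u\to v}\pi(\omega)\,c(\omega),\qquad c(\omega)=\Big(1-\frac{N(\omega)}m\Big)_+ . \tag{3}$$
The sum of $\pi(\omega)c(\omega)$ over all walks from $u$ is at most the expected time to visit $m$ distinct vertices. This is finite, so (3) converges.

**Theorem 3.3 (Range filter).** *The map $b\mapsto A_mb$ is $(m-2)$-local, with labels holding only identifiers and incident edge weights. Put $T=I-A_mL$. There are vectors $f_1,\dots,f_{n-1}$ with $f_i^\top Lf_j=\delta_{ij}$, and real numbers $\mu_i$ with $1\ge|\mu_1|\ge\dots\ge|\mu_{n-1}|$, such that $Tf_i-\mu_if_i$ is constant and*
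$$\sum_{i=1}^{n-1}\mu_i^2\ \le\ \frac nm-1 . \tag{4}$$
*For every balanced $b$,*
$$\operatorname{gap}_b(0)=\tfrac12\sum_i(f_i^\top b)^2,\qquad \operatorname{gap}_b(A_mb)=\tfrac12\sum_i\mu_i^2(f_i^\top b)^2 . \tag{5}$$

*Proof. Locality.* A walk from $u$ with $c(\omega)\ne0$ visits a connected set of at most $m-1$ vertices, so it stays within $m-2$ hops of $u$. Row $u$ of $A_m$ is supported in that ball and is determined by the weighted edges incident to it.

*Symmetry.* The contribution of $\omega=(v_0,\dots,v_t)$ to (3) is
$$c(\omega)\,\frac{\prod_{i<t}w_{v_iv_{i+1}}}{\prod_{i\le t}d(v_i)} .$$
Reversing $\omega$ leaves this unchanged. Hence $A_m$ is symmetric, and so is $LT=L-LA_mL$.

*The error kernel.* Let $\omega^-$ be $\omega$ without its last vertex, with the convention $c(\omega^-)=1$ when $t=0$. Expanding $T=I+(A_m\Delta)P-A_m\Delta$ gives
$$T(u,v)=\sum_{\omega:\,u\to v}\pi(\omega)\big[c(\omega^-)-c(\omega)\big].$$
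The bracket equals $1/m$ if the last vertex of $\omega$ has not occurred earlier and $N(\omega)\le m$. Otherwise it is zero. Counting the starting point as the first vertex visited, we obtain
$$T(u,v)=\frac1m\,\mathbb P_u\big(v\text{ is among the first }m\text{ distinct vertices visited}\big). \tag{6}$$
Each row of $T$ therefore sums to one, and each entry lies in $[0,1/m]$. It follows that
$$\operatorname{tr}T^2=\sum_{u,v}T(u,v)T(v,u)\le\frac1m\sum_{u,v}T(u,v)=\frac nm . \tag{7}$$

*Spectrum.* Since $T\mathbf 1=\mathbf 1$, the matrix $T$ acts on the quotient $\mathbb R^V/\mathbb R\mathbf 1$. There $f^\top Lg$ is an inner product, and $T$ is self-adjoint for it because $LT$ is symmetric. Let the $f_i$ represent an orthonormal eigenbasis, with real eigenvalues $\mu_i$. The eigenvalues of $T$ on $\mathbb R^V$, with algebraic multiplicity, are $1,\mu_1,\dots,\mu_{n-1}$. Stochasticity gives $|\mu_i|\le1$, and (7) gives (4).

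Finally, $f_i^\top L\phi=f_i^\top b$, so $\phi=\sum_i(f_i^\top b)f_i$ up to a constant. Since $\phi-A_mb=T\phi$, equation (1) gives (5). □

**Why this weight?** The weight $c$ falls by the same amount at each new vertex. The error at $u$ is then an average of $\phi$ over $m$ different vertices, so no choice of edge weights can concentrate it. Away from the ends of a unit path, gambler's ruin turns (6) into the Fejér weights $\frac1m(1-|u-v|/m)_+$.

### 3.3 Exact depth for random sources

**Theorem 3.4 (Random-source law).** *For $0\le K\le n-2$,*
$$\frac12\Big(\Big\lfloor\frac n{K+2}\Big\rfloor-1\Big)\ \le\ \sup_{G:\,|V|=n}\ \inf_{K\text{-local}}\ \mathbb E\operatorname{gap}_{b^\sigma}(x)\ \le\ \frac12\Big(\frac n{K+2}-1\Big). \tag{8}$$
*The filter $A_{K+2}$ meets the upper bound on every graph, and does so for every random balanced source with $\mathbb E\,bb^\top\preceq L$. Consequently, for every $0<\varepsilon<1$,*
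$$\boxed{K^{\rm avg}_\varepsilon=\lceil1/\varepsilon\rceil-2 .}$$

*Proof.* Put $m=K+2$. If $\mathbb E\,bb^\top\preceq L$, then $\mathbb E(f_i^\top b)^2\le1$, so (4) and (5) give the upper bound. Lemma 3.1 and Proposition 3.2(a) give the lower bound as $M\to\infty$.

Now divide by the initial gap $(n-1)/2$. For $n\ge m$ the relative gap is at most $(n/m-1)/(n-1)\le1/m$. For $n<m$ every vertex sees the whole instance, and the gap can be made zero. The relative lower bound tends to $1/m$ as $n\to\infty$. Thus depth $K$ suffices on all graphs exactly when $1/(K+2)\le\varepsilon$. □

Let $R_e$ be the effective resistance between the ends of $e$. Let $R_e^{(K)}$ be the same resistance after all vertices more than $K$ hops from both ends, if there are any, are merged into one. Foster's identity is $\sum_ew_eR_e=\operatorname{tr}(LL^\dagger)=n-1$.

**Corollary 3.5 (Local Foster theorem).** *On every graph with $n\ge K+2$,*
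$$\sum_ew_eV_K(b_e)\le\frac12\Big(\frac n{K+2}-1\Big),\qquad\text{equivalently}\qquad\sum_ew_eR^{(K)}_e\ \ge\ \frac{K+1}{K+2}\,n .$$
*Both bounds are best possible whenever $K+2$ divides $n$.*

*Proof.* The first inequality combines Lemma 3.1 with Theorem 3.4. The minimum of $F_{b_e}$ is $-R_e/2$. Restricting to vectors that vanish more than $K$ hops from both ends of $e$ amounts to merging those vertices and grounding them, so the restricted minimum is $-R_e^{(K)}/2$. Hence $V_K(b_e)=\frac12(R_e-R_e^{(K)})$, and Foster's identity gives the equivalence. Sharpness follows from Proposition 3.2(a) as $M\to\infty$. □

Large weights are needed in our examples only for the constant. On the unit path with $n\ge2K+3$, there are $n-2K-3$ edges for which merging produces a cycle of length $2K+3$, and the other edges have $V_K(b_e)=0$. This gives $\sum_eV_K(b_e)=\frac12\big(\frac n{2K+3}-1\big)$, so the order $1/K$ is also optimal for unweighted graphs.

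### 3.4 Exact depth for arbitrary sources

**Theorem 3.6 (Depth–broadcast law).** *Let $0\le r\le n-2$ and*
$$\boxed{K^\star=\Big\lfloor\frac n{r+2}\Big\rfloor-1 .}$$

*(a) For every $0\le\varepsilon<1$, we have $K_\varepsilon(n,r)\ge K^{\rm tree}_\varepsilon(n,r)=K^\star$.*

*(b) For every $0\le\varepsilon<1$, we have $K_\varepsilon(n,0)=\lfloor n/2\rfloor-1$.*

*(c) For all integers $2\le m\le n$ and $t\ge1$, every $n$-vertex graph has a linear $(t(m-1)-1,\,r)$-local algorithm such that, for all balanced $b$,*
$$\operatorname{gap}_b(x)\le\Big(\frac{n-m}{m(r+1)}\Big)^{t}\operatorname{gap}_b(0). \tag{9}$$
*In particular, $K_\varepsilon(n,r)=K^\star$ for $1-1/n\le\varepsilon<1$, and for every $0<\varepsilon<1$,*
$$K^\star\le K_\varepsilon(n,r)\le\frac{2n}{r+2}\,\lceil\log_2(1/\varepsilon)\rceil . \tag{10}$$

Since $K\ge K^\star$ is equivalent to $(K+2)(r+2)>n$, this inequality characterizes when a weight-independent contraction exists.

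*Proof. Lower bounds.* If $K<K^\star$, then $(K+2)(r+2)\le n$. Given $\varepsilon<1$, choose $M$ so that $\gamma>\varepsilon$ and apply Proposition 3.2(b). A comb is a tree, so this proves every lower bound in the theorem.

*Upper bound in (c).* Starting from $x^{(0)}=0$, iterate
$$x^{(j+1)}=x^{(j)}+A_m\big(b-Lx^{(j)}\big).$$
The first step takes $m-2$ rounds and each later step takes $m-1$. The error is $\phi-x^{(t)}=T^t\phi$. Broadcast $s(b)=(f_i^\top b)_{i\le r}$, store $(\mu_i^tf_i(v))_{i\le r}$ in the label of $v$, and output
$$x=x^{(t)}+\sum_{i\le r}\mu_i^t(f_i^\top b)f_i .$$
Up to a constant, $\phi-x=\sum_{i>r}\mu_i^t(f_i^\top b)f_i$. Hence $\operatorname{gap}_b(x)\le\mu_{r+1}^{2t}\operatorname{gap}_b(0)$. By (4), $(r+1)\mu_{r+1}^2\le n/m-1$, which proves (9).

Take $t=1$ and $m=K^\star+2$, which lies in $[2,n]$. Then $m(r+2)\ge n+1$, so the factor in (9) is at most $(n-m)/(n-m+1)\le1-1/n$. For (10), take $m=\lceil2n/(r+2)\rceil$, which also lies in $[2,n]$. The base in (9) is then at most $r/(2r+2)<1/2$, and $m-1<2n/(r+2)$. So $t=\lceil\log_2(1/\varepsilon)\rceil$ suffices.

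*Upper bound in (b).* For a forest $\mathcal F$, let $w(\mathcal F)$ be the product of its edge weights, and let $\tau$ be the total weight of all spanning trees. Kirchhoff's formula (see Chaiken, 1982) states that
$$(\mathbf 1_u-\mathbf 1_v)^\top L^\dagger(\mathbf 1_u-\mathbf 1_v)=\frac1\tau\sum_{\mathcal F\text{ separates }u,v}w(\mathcal F),$$
where $\mathcal F$ ranges over spanning forests with exactly two components. For every two-component spanning forest, choose a component $S_{\mathcal F}$ with at most $\lfloor n/2\rfloor$ vertices. Set
$$Y=\frac1\tau\sum_{\mathcal F}w(\mathcal F)\,\mathbf 1_{S_{\mathcal F}}\mathbf 1_{S_{\mathcal F}}^\top .$$
By the formula, the quadratic forms of $Y$ and $L^\dagger$ agree on every vector $\mathbf 1_u-\mathbf 1_v$. Fix a vertex $o$. Polarization shows that their bilinear forms agree on all pairs $\mathbf 1_u-\mathbf 1_o$, $\mathbf 1_v-\mathbf 1_o$, and hence on $\mathbf 1^\perp$. For balanced $b$, the vector $Yb-L^\dagger b$ is therefore constant, so $Yb$ is an exact minimizer.

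Each $S_{\mathcal F}$ is connected. Thus $Y(u,v)=0$ when $\operatorname{dist}(u,v)>\lfloor n/2\rfloor-1$. Storing row $u$ of $Y$ in the label of $u$ gives the required algorithm.

*Upper bound in (a).* Let $G$ be a tree, choose a root, and put $m=K^\star+2$. While at least $m$ vertices remain, choose a deepest vertex whose remaining subtree has at least $m$ vertices, add it to a set $U$, and delete that subtree. Then $1\le|U|\le\lfloor n/m\rfloor\le r+1$, and every component of $G-U$ has at most $m-1$ vertices.

Fix $u_0\in U$ and broadcast the at most $r$ linear functionals $\phi(u)-\phi(u_0)$ for $u\in U\setminus\{u_0\}$. The vertices of $U$ output these values, with $0$ at $u_0$. Within $m-2$ rounds, every other vertex learns $b$ on its component of $G-U$. It solves $Lx=b$ on that component with the given boundary values on $U$. This Dirichlet problem has a unique solution, so the joint output is $\phi-\phi(u_0)\mathbf 1$. □

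## 4 RELATION TO OPTIMIZATION AND GNN MODELS

### 4.1 Polynomial filters

For the endpoint dipole on the unit path, a polynomial in $L$ attains the optimal depth (Anonymous, 2026, Proposition 4.2). This fails in our setting, even if the polynomial is normalized by degrees, tuned to the graph, and given a low-rank correction.

**Proposition 4.1 (Separation from polynomial filters).** *Let $n=2k$, $0\le K\le k-2$ and $0<\eta<1$. There is a weighted $n$-vertex path on which the following holds for $Z\in\{I,\Delta\}$ and every real polynomial $p$ of degree at most $K$. The output $x=p(Z^{-1}L)Z^{-1}b$ satisfies*
$$\mathbb E\operatorname{gap}_{b^\sigma}(x)\ge(1-\eta)\,\frac{k-K-2}2 .$$
*If $K+r+2<k$, then for every matrix $Q$ of rank at most $r$ there is a balanced $b\ne0$ with $\operatorname{gap}_b(x+Qb)\ge(1-\eta)\operatorname{gap}_b(0)$.*

The proof is in Appendix B. At any fixed depth, these filters can retain almost half of the expected gap, while the range filter retains at most $1/(K+2)$ of it. The second statement covers deflated Chebyshev iteration.

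### 4.2 Message-passing interpretation

The lower bounds apply to every depth-$K$ network with source-independent positional encodings, whatever its width or training. Theorem 3.6 also applies when the network receives $r$ continuous global features of the source. For a guarantee over all graphs, it is the product of depth and global width that must reach order $n$. Linear methods attain the thresholds, so nonlinearity does not lower them.

## 5 LIMITATIONS

The laws are worst-case over graphs. A particular graph, such as one of small diameter, may need much less depth. The two sides of (8) differ by less than $1/2$ when $K+2$ does not divide $n$, and we have not closed that difference.

For $r\ge1$ on graphs with cycles, the contraction we prove at exactly $K^\star$ can be close to one. At smaller $\varepsilon$, (10) determines the depth only up to a factor $O(\log(1/\varepsilon))$, and we do not know whether this factor is necessary.

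As in Anonymous (2026), only communication depth is counted. A row of $A_m$ can be computed from a finite absorbing chain that records the current vertex and the set visited, but this chain can have exponentially many states in $m$. The range filter needs only local graph data, whereas the algorithms of Theorem 3.6 use labels precomputed from the whole graph. The broadcast lower bound does not cover randomly chosen summary maps.

## 6 CONCLUSION

The depth $\lfloor n/2\rfloor-1$, found for one pair of sources on a path, solves every source on every weighted graph with $n$ vertices. With $r$ broadcast scalars the contraction threshold becomes $\lfloor n/(r+2)\rfloor-1$, and for random dipoles the exact depth is $\lceil1/\varepsilon\rceil-2$. These last two laws follow from a single trace inequality for a walk stopped by the size of its range.

## A RELATED WORK

**Spectral filters and deflation.** Treating a few slow modes globally is the classical idea of deflation (Saad et al., 2000). Ravi (2026) studies the resulting depth $O(\sqrt{\kappa_r}\log(1/\varepsilon))$, where $\kappa_r$ is the deflated condition number of the normalized Laplacian, and analyzes how $\kappa_r$ depends on the weights. That paper also gives an instance-specific hop lower bound for nonlinear models. Theorem 3.6(c) deflates the kernel (6) instead, whose spectrum is controlled for all weights.

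For unweighted graphs, Lyons and Oveis Gharan (2017) show that the fraction of nonzero normalized Laplacian eigenvalues below $\lambda$ is $O(\lambda^{1/3})$, and that this is sharp. With standard residual polynomials, this gives relative gap $O(K^{-2/3})$ for the source (2).

**Low-diameter decompositions.** Ball growing (Awerbuch, 1985; Linial and Saks, 1993) removes $O(n\log n/K)$ vertices and leaves components of diameter at most $K$. Grounding the removed vertices gives relative gap $O((\log n)/K)$ for (2). Broadcasting their potentials gives an exact solver of depth $O(n\log n/(r+1))$, which is preferable to (10) when $\varepsilon$ is superpolynomially small in $n$. Our tree solver is this standard substructuring argument with a greedy separator. The range filter uses no separator, and so avoids the factor $\log n$.

**Local resistances.** The global identity is due to Foster (1949). Nachmias and Peres (2020) and Kúsz (2026) use it to control typical edge resistances in high-degree regular graphs and in balanced networks. A qualitative infinite-volume counterpart of Corollary 3.5 is that the wired spanning forest of an infinite unimodular network has expected degree two (Aldous and Lyons, 2007). We know of no earlier sharp finite-radius bound valid for all weights.

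**Origins of the techniques.** Finite-range approximations of Green's functions have been built by averaging Poisson kernels (Brydges et al., 2004) and from Chebyshev polynomials (Bauerschmidt, 2012). Our filter is related to the first approach, since it also averages stopping distributions. Barnes and Feige (1996) studied the time needed to visit $m$ distinct vertices. For $m=n$, our stopping rule selects a uniformly random target, as in the random target identity (Kemeny and Snell, 1960). The use of Borsuk–Ulam against continuous summaries comes from the theory of nonlinear widths (DeVore et al., 1989). The forest formula in Theorem 3.6(b) is classical; we add the observation that choosing the smaller component makes it local. To our knowledge, the filter (3) and the inequality (4) are new.

## B PROOF OF PROPOSITION 4.1

*Proof.* Let $0<\delta<1/16$. On the path $1,\dots,2k$, give each edge $\{2j-1,2j\}$ weight $1$, and give $\{2j,2j+1\}$ weight $\delta^j$ for $1\le j\le k-1$. Then $I\preceq Z\preceq2I$ for both choices of $Z$.

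Write $L=B^\top WB$, with $B$ the incidence matrix and $W$ the diagonal matrix of weights. The nonzero eigenvalues of $Z^{-1}L$ are the eigenvalues of $W^{1/2}BZ^{-1}B^\top W^{1/2}$. On a path, $BB^\top$ is positive definite with norm at most $4$. Hence
$$a_nW\preceq W^{1/2}BZ^{-1}B^\top W^{1/2}\preceq4W$$
for some $a_n>0$ depending only on $n$. By the min–max principle, there are $k-1$ eigenvalues, with distinct indices, satisfying $\lambda_j\in[a_n\delta^j,4\delta^j]$ for $1\le j\le k-1$.

Let $h(\lambda)=1-\lambda p(\lambda)$, so that $\phi-x=h(Z^{-1}L)\phi$. The operator $Z^{-1}L$ is self-adjoint for the energy inner product. Taking an energy-orthonormal eigenbasis $\psi_i$ modulo constants, we get, as in (5),
$$\operatorname{gap}_b(x)=\tfrac12\sum_ih(\lambda_i)^2(\psi_i^\top b)^2 . \tag{11}$$

Since $h(0)=1$, we can write $h(\lambda)=\prod_\ell(1-\lambda/\zeta_\ell)$ with at most $K+1$ nonzero complex roots. The $k-1$ annuli $\delta^{j+1/2}<|\zeta|\le\delta^{j-1/2}$ are disjoint, so at least $k-K-2$ of them contain no root. Call those indices $j$ *free*. For a free $j$, every root satisfies one of
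$$|1-\lambda_j/\zeta_\ell|\ge1-4\sqrt\delta,\qquad |1-\lambda_j/\zeta_\ell|\ge a_n\delta^{-1/2}-1,$$
according as it lies beyond the outer circle or within the inner one. Choose $\delta$, depending only on $n$, $K$ and $\eta$, so that $a_n\delta^{-1/2}\ge2$ and $(1-4\sqrt\delta)^{2K+2}\ge1-\eta$. Then $h(\lambda_j)^2\ge1-\eta$ for every free $j$.

The first claim follows from (11) and $\mathbb E(\psi_j^\top b^\sigma)^2=1$. For the second, the sources $L\psi_j$ with $j$ free span a space of dimension at least $k-K-2>r$. This space contains some $b\ne0$ with $Qb=0$, and (11) gives $\operatorname{gap}_b(x+Qb)\ge(1-\eta)\operatorname{gap}_b(0)$. □
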